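# When Do Local Explanations Force a Model to Be Simple?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local post-hoc explanations rest on the hope that a model can be complex as a whole and still be simple around each data point. Günther et al. (2025) conjectured that this hope is unfounded. We prove a quantitative form of their conjecture for every individual bounded model, however its explanations are computed. Consider strongly log-concave data with variance parameter $v$ and Gaussian neighborhoods with variance $\sigma^2$, and let $\kappa_0=1+v/\sigma^2$. If local surrogates on $k$ features have mean squared error $\varepsilon$, then one function of $k^{\kappa_0+o(1)}$ features approximates the whole model with error $\kappa_0\varepsilon+o(1)$. Both the exponent and the error factor are optimal. If the surrogates are decision trees of depth $k$, then one tree of depth $k^{4\kappa_0+o(1)}$ suffices. No bound depends on the dimension. These results follow from a stronger fact, which needs no assumption on fidelity: a single polynomially larger rule for selecting features captures nearly all the information in the local explanations.

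## 1 Introduction

When a machine learning model makes a consequential decision, the people affected usually receive a local explanation. It names a few features, or gives a small model that imitates the decision function near the point of interest. The standard justification is that the full model is too complex to describe, while its behavior in each neighborhood is not (Ribeiro et al., 2016). Critics reply that faithful explanations would make the black box unnecessary (Rudin, 2019).

Günther et al. (2025) turned this objection into an informal conjecture: if every point has a useful local explanation, then the model was simple to begin with. They proved a version about function classes. For four explanation algorithms, they determined classes on which an explanation does or does not exclude any prediction behavior. Their framework does not assign a complexity to an individual model. They also left open how to quantify the information in explanations, and what many explanations reveal with high probability. This paper addresses all three points.

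> **Informal Theorem.** Suppose that the neighborhoods of the data points overlap. If a model is imitated well by a small surrogate in most neighborhoods, then it is imitated well globally by one model that reads only polynomially more features.

Patching the surrogates together does not prove this. In dimension $d$, one typically needs exponentially many neighborhoods to cover the data, and each surrogate may use different features.

**Defining useful explanations.** A recipient uses the explanation at $x$ to answer what-if questions: what would the model do at a perturbed point $Y$? We measure the *information* in an explanation by how much the features it points to reduce the variance of $f(Y)$. We measure the *infidelity* of a surrogate by its mean squared error at $Y$. Neither quantity depends on how the explanation was computed.

**Main results.** Our bounds depend on a number $\kappa$ that measures how local the neighborhoods are. For Gaussian neighborhoods, $\kappa$ can be taken arbitrarily close to $\kappa_0=1+v/\sigma^2$.

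1. If each explanation names $k$ features, then one fixed set of $k^{\kappa+o(1)}$ features carries nearly as much information (Thm. 5.1). If each explanation is a tree of depth $k$, then so does one tree of depth $O(k^{4\kappa-1})$ (Thm. 6.1).
2. If the surrogates have infidelity $\varepsilon$, then the resulting global model has error about $\kappa\varepsilon$. For Gaussian neighborhoods, axis-parallel local trees yield an axis-parallel global tree (Thm. 6.2).
3. The exponent $\kappa_0$ for sparse explanations and the error factor $\kappa_0$ are optimal. Without overlap the conclusion fails, even for independent log-concave features (Thm. 7.1).

**Consequences.** By (2), a provider who claims highly faithful and concise explanations on broad neighborhoods also claims that a global substitute for the model exists. For $\sigma^2=v$, local explanations with $k$ features imply a global model with $k^{2+o(1)}$ features. By (1), tailoring the features to the individual saves at most a polynomial amount, even for explanations of low fidelity. By (3), this saving is real, and it grows as the neighborhoods shrink.

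## 2 Related work

The closest work is that of Günther et al. (2025), continued in Günther et al. (2026). Bilodeau et al. (2024) also prove impossibility results for particular attribution methods over rich function classes. These results concern what a recipient can exclude. Ours concern the structure of the one function being explained. Our error criterion is the local function approximation view of Ribeiro et al. (2016) and Han et al. (2022), and is close to the infidelity of Yeh et al. (2019).

Local-to-global theorems are known for *certificates*, which are sets of features that force the prediction. On the uniform Boolean cube, short certificates for most points imply a shallow approximating tree (Smyth, 2002). Blanc et al. (2021) apply this to anchors. The proof of the Aaronson–Ambainis conjecture by Turturean (2026) handles fractional certificates. A certificate constrains the function at points arbitrarily far from $x$, whereas our surrogates only need to be accurate on average near $x$. We also allow continuous and dependent features. Junta theorems such as that of Friedgut (1998) start from a different hypothesis, bounded total influence, and their bounds are exponential in it.

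Bressan et al. (2024) classify the possible rates of global approximation by trees. Bassan et al. (2024) and Koriche and Bounia (2026) study the computation of global explanations. Instance-wise feature selection (Chen et al., 2018) and the aggregation of local explanations (van der Linden et al., 2019) are common in practice. Bhattacharjee et al. (2025) show when a single feature can be discarded based on aggregate SHAP values, with an error bound that depends on the dimension. We know of no earlier dimension-free bound on the gap between local and global surrogates.

Our proofs borrow several ideas. Using hypercontractivity to discard rarely relevant features goes back to Kahn et al. (1988) and Friedgut (1998), and hypercontractivity of general channels to Ahlswede and Gács (1976). For Gaussian noise we use the semigroup argument of Gross (1975); see Klartag and Ordentlich (2024) for related contraction inequalities. Lemma D.1 is the two-function inequality of O'Donnell et al. (2005). Repeatedly reading the feature that a hidden algorithm is likely to read is the heavy-query strategy of Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009).

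## 3 Notation and setup

### 3.1 General setup

The model is an arbitrary function $f:\mathbb R^d\to[-1,1]$. A data point $X$ is drawn from a distribution $P$. Each point $x$ has a *neighborhood* $N_x$, which is a product distribution on $\mathbb R^d$. The perturbed point is $Y\sim N_X$. We write $y_A$ for the features of $y$ in $A\subseteq[d]$, and $\bar A$ for the complement of $A$. Inside expectations, $f$ stands for $f(Y)$. All maps are jointly measurable, $k\ge1$ is an integer, and $\eta\in(0,1/2]$.

### 3.2 Neighborhoods

**Gaussian neighborhoods.** Here $N_x=\mathcal N(x,\sigma^2I)$, as in SmoothGrad and continuous LIME. We assume that $P$ is *$v$-strongly log-concave*: on some affine subspace it has a density $e^{-V}$ with $V(x)-\|x\|^2/(2v)$ convex. This includes every Gaussian with covariance at most $vI$, correlated or degenerate, and its restrictions to convex sets.

**Binned neighborhoods.** Here $P=\bigotimes_iP_i$, and each feature is cut into finitely many bins (at least two) of positive probability. With probability $\rho\in(0,1)$, the feature $Y_i$ is drawn from $P_i$ conditioned on the bin of $x_i$. Otherwise it is drawn from $P_i$. This is an idealization of tabular LIME.

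### 3.3 Explanation algorithms

A *feature tree* $T$ of depth $k$ reads at most $k$ distinct features of its input. It may choose each one based on the values read so far. Its *transcript* $T(y)$ lists the features read and their values. Every axis-parallel decision tree of depth $k$ defines such a tree.

An **explainer of depth $k$** is any family $\mathcal E=(T_x)_x$ of feature trees of depth $k$. It is **$k$-sparse** if each $T_x$ reads a fixed set $J(x)$ of at most $k$ features. Examples of $J(x)$ are the features selected by LIME, the $k$ largest SHAP values or gradient entries, the features in an anchor, and the features changed by a sparse counterfactual.

A **surrogate** is a function $g_x:\mathbb R^d\to[-1,1]$ that depends on $y$ only through $T_x(y)$. Both $T_x$ and $g_x$ may depend on $f$ and on all of $x$ in any way. A **global tree** $G$ is a feature tree that does not depend on $x$. When conditioning, we abbreviate $T_X(Y)$ by $T$ and $G(Y)$ by $G$.

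## 4 Information and overlap

### 4.1 Definition of information and infidelity

The **information** of an explainer and the **infidelity** of its surrogates are
$$\operatorname{Info}_f(\mathcal E)=\mathbb E\operatorname{Var}(f\mid X)-\mathbb E\operatorname{Var}(f\mid X,T),\qquad \mathbb E\,(f(Y)-g_X(Y))^2 .$$
Thus the information is the gain of the best possible surrogates over the best local constants. We define $\operatorname{Info}_f(G)$ by taking $T_x=G$ for all $x$. The information that $\mathcal E$ adds to a global tree is
$$\operatorname{Info}_f(\mathcal E\mid G)=\mathbb E\operatorname{Var}(f\mid X,G)-\mathbb E\operatorname{Var}(f\mid X,G,T).$$
If this is at most $\eta$, then $\operatorname{Info}_f(G)\ge\operatorname{Info}_f(\mathcal E)-\eta$. We identify a set $H\subseteq[d]$ with the global tree that reads it.

### 4.2 Definition of overlap

If neighborhoods are disjoint, the model can behave in unrelated ways on them. We therefore require that a perturbed point does not reveal too much about where it came from.

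**Definition 4.1 (Overlap).** Let $\kappa>1$, $s=1-1/\kappa$ and $\lambda\in(0,1)$. The pair $(P,N)$ has *$(\kappa,\lambda)$-overlap* if there is an intermediate point $W=(W_1,\dots,W_d)$ with the following properties.

- **(O1)** Given $X$, the pairs $(W_i,Y_i)$ are independent. The law of $Y_i$ given $(X,W_i)$ depends only on $W_i$.
- **(O2)** Given any value of $X$, we have $\mathbb E\operatorname{Var}(u(Y_i)\mid W_i)\ge\lambda\operatorname{Var}(u(Y_i))$ for all $i$ and all bounded $u$.
- **(O3)** For every $A\subseteq[d]$, given almost any value of $Y_A$, all $q\ge2$ and all bounded $a\ge0$ satisfy
$$\big\|\mathbb E[a(X)\mid W_{\bar A}]\big\|_q\le\|a(X)\|_{1+s(q-1)}.$$

So the perturbation has two stages. The second contributes a share $\lambda$ of the variance. The first is hypercontractive: a rare property of $X$ usually remains unlikely after one has seen $W$. The definition does not involve the model or the explainer.

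**Proposition 4.2 (Standard neighborhoods overlap in every dimension).**

1. *Gaussian neighborhoods have $(\kappa,\lambda)$-overlap for every $\lambda\in(0,1)$, with $\kappa=1+\frac{v}{(1-\lambda)\sigma^2}$.*
2. *Binned neighborhoods have $(\kappa,\lambda)$-overlap for every $\lambda\in(0,1-\rho)$, with $s=(\frac{\rho}{1-\lambda})^{4\alpha}$. Here $\alpha=\min_i\frac{1-2c_i}{\ln(1/c_i-1)}$, where $c_i$ is the smallest bin probability of feature $i$. The fraction is read as $1/2$ if $c_i=1/2$.*

The proof is in Appendix B. Our asymptotic statements about $\kappa_0=1+v/\sigma^2$ are obtained by taking $\lambda=\eta=1/\ln k$ and letting $k\to\infty$.

### 4.3 First examples

Consider standard Gaussian data and Gaussian neighborhoods.

**Many weak features cannot be explained concisely.** Let $f$ be $d^{-1/2}\sum_iy_i$, clipped to $[-1,1]$. Every explainer of depth $k$ has information at most $\sigma^2k/d$.

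**Some information does not make a model simple.** Let $f(y)=\operatorname{sign}(y_1)\operatorname{sign}(y_2+\dots+y_d)$. Naming feature 1 has information bounded away from zero. Yet the correlation of $f$ with trees of fixed depth vanishes as $d\to\infty$. Here the choice of the feature is global, while its effect is local. For this reason our main theorems have two parts: the first makes the choice of features global, and the second, given small infidelity, makes the predictions global.

## 5 Sparse explanations

**Theorem 5.1 (Sparse explanations can be replaced by one set of features).** *Assume $(\kappa,\lambda)$-overlap and let $\mathcal E$ be a $k$-sparse explainer. Put*
$$K=k^{\kappa}\exp\Big(4\kappa\sqrt{\ln\tfrac{k}{\lambda\eta}\cdot\ln\tfrac1{\lambda\eta}}\Big),\qquad H=\{i:\Pr(i\in J(X))>k/K\}.$$
*Then $|H|\le K$, and the following holds for every model $f$.*

1. *$\operatorname{Info}_f(\mathcal E\mid H)\le\eta$.*
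2. *If the surrogates have infidelity at most $\varepsilon$, then $h=\mathbb E[g_X(Y)\mid Y_H]$ satisfies $\mathbb E(f-h)^2\le\kappa(\varepsilon+\eta)$.*

*Both parts also hold for every superset of $H$.*

**Proof sketch** (full proof in Appendix C). We split the variance of $f$ around the intermediate point $W$ into contributions $w_i(W)$ of the features. These sum to at most 1, and they depend on $W$ alone. An explanation adds information only if it names features outside $H$ that carry a noticeable share of this weight. But each such feature is named rarely. By (O3), for most $W$ none of them is likely to be named. ∎

The set $H$ is found by counting how often each feature appears in an explanation. The theorem thus gives a guarantee for a common aggregation heuristic.

## 6 Tree explanations

A tree of depth $k$ can involve $2^k-1$ features, so Theorem 5.1 would give an exponential bound. To stay polynomial, the global model must also be adaptive.

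**Theorem 6.1 (Local trees can be replaced by one tree of polynomial depth).** *Assume $(\kappa,\lambda)$-overlap and let $\mathcal E$ be an explainer of depth $k$. There is a global tree $G$ of depth at most*
$$K=\Big(\frac{16k}{\lambda\eta^{3/2}}\Big)^{4\kappa-1}$$
*such that the following holds for every model $f$.*

1. *$\operatorname{Info}_f(\mathcal E\mid G)\le\eta$.*
2. *If the surrogates have infidelity at most $\varepsilon$, then $h=\mathbb E[g_X(Y)\mid G]$ satisfies $\mathbb E(f-h)^2\le\kappa(\varepsilon+\eta)$.*

**Proof sketch** (full proof in Appendix D.1). The global tree does not know $X$. It keeps reading features that $T_X$ is likely to read, given what has been seen. Since $T_X$ reads only $k$ features, this usually stops soon. The remaining information is then bounded by a sum of products. One factor is the probability that $T_X$ reads feature $i$, which is a function of $X$. The other is a sensitivity of $f$ to feature $i$, which we construct to be independent of $X$ given $W$. Property (O3) makes the sum small. ∎

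A feature tree may process the values it reads in a complicated way. The next theorem removes this freedom, so that hypothesis and conclusion refer to the same standard model class.

**Theorem 6.2 (A model that is locally a shallow decision tree is globally one).** *Consider Gaussian neighborhoods, with $\kappa$ and $\lambda$ as in Proposition 4.2. Suppose that $f$ has surrogates of infidelity at most $\varepsilon$ that are axis-parallel decision trees. Then there is an axis-parallel decision tree $h$ with $\mathbb E(f-h)^2\le\kappa(\varepsilon+13\eta)$ and the following depth.*

1. *If the surrogates have depth at most $k$, the depth is $O(K(k+\log K))$, with $K$ from Theorem 6.1. Asymptotically this is $k^{4\kappa_0+o(1)}$.*
2. *If the surrogates have at most $k$ splits, the depth is $O(K\log K)$, with $K$ from Theorem 5.1. Asymptotically this is $k^{\kappa_0+o(1)}$.*

**Proof sketch** (full proof in Appendix D.2). The posterior of $X$ depends smoothly on the values read. So it is enough to locate each value on a fine grid, which a binary search does with few splits. ∎

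## 7 The limits of passing from local to global

**Theorem 7.1 (The exponent and the error factor are optimal, and overlap cannot be dropped).** *Let $N_x=\mathcal N(x,\sigma^2I)$ and let $d\to\infty$ through even numbers.*

1. *Let $P=\mathcal N(0,vI)$ and fix $\varepsilon\in(0,1)$. Some model has surrogates of infidelity at most $\varepsilon$ that are axis-parallel trees with $k=d^{1/\kappa_0+o(1)}$ splits. Yet every function of the transcript of a global tree of depth $d/2=k^{\kappa_0-o(1)}$ has squared error at least $1/8$.*
2. *Let the features of $X$ be independent standard exponential variables and fix $\varepsilon\in(0,1)$. Then such surrogates exist with $k$ independent of $d$, and the error at depth $d/2$ is again at least $1/8$.*
3. *Let $P=\mathcal N(0,vI)$ and $c<\kappa_0$. There is an $\varepsilon>0$ such that, for every $K$ and all large $d$, some model has constant surrogates of infidelity at most $\varepsilon$, while every global tree of depth $K$ has error above $c\varepsilon$.*

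**Proof sketch** (full proof in Appendix E). For Parts 1 and 2, the model raises an alarm if some feature exceeds a high threshold. Near $x$, only the largest features of $x$ are likely to trigger it. Globally, any feature can. For Part 3, the model averages all features. ∎

The alarm model shows what local explanations are good for: they tell the recipient which of many possible causes are relevant in their case. By Theorem 5.1, no model gains a larger power of $k$ from sparse local explanations.

## 8 Extending the framework

### 8.1 Finitely many explanations

In Theorem 5.1, suppose that we only see the explanations of $m\ge(K/k)\ln(K/\delta)$ independent data points. Each feature of $H$ is missed with probability at most $e^{-mk/K}\le\delta/K$. Hence, with probability at least $1-\delta$, the features named in the sample contain $H$, and both parts of the theorem apply to them. For Gaussian neighborhoods, $k^{\kappa_0-1+o(1)}$ explanations therefore identify a sufficient set of $k^{\kappa_0+o(1)}$ features, in any dimension. This is a high-probability guarantee of the kind that Günther et al. (2025) ask for.

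### 8.2 Clustered data

Suppose that $P$ is a mixture of $M$ distributions with $(\kappa,\lambda)$-overlap, for example a Gaussian mixture. We can apply Theorem 5.1 or 6.1 to each component and run the $M$ trees one after another. Reading more features never increases the expected conditional variance. So the resulting tree has depth at most $MK$ and satisfies $\operatorname{Info}_f(G)\ge\operatorname{Info}_f(\mathcal E)-\eta$. Part 2 of either theorem gives one simple model per component.

### 8.3 SHAP-type neighborhoods and dense attributions

Interventional SHAP keeps some feature values exactly and resamples the others. For continuous features, such perturbations are not hypercontractive. The conclusion about faithful sparse surrogates still holds.

**Theorem 8.1 (For SHAP-type neighborhoods, independence is enough).** *Let $P=\bigotimes_iP_i$ be arbitrary. Let $N_x$ resample each feature from $P_i$ with probability $\delta\in(0,1)$ and keep it otherwise. If $f$ has $k$-sparse surrogates of infidelity at most $\varepsilon$, then some function $h$ of at most $k(4k/(\delta\eta))^{4/\delta}$ features satisfies $\mathbb E(f-h)^2\le4\varepsilon/\delta^2+\eta$.*

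A recipient might also read all $d$ attributions as an additive surrogate. The matching notion of simplicity is then a generalized additive model (GAM).

**Proposition 8.2 (A model that is locally additive is globally additive).** *Assume $(\kappa,\lambda)$-overlap and that the pairs $(X_i,Y_i)$ are independent. If functions $g_x(y)=\sum_ig_{x,i}(y_i)$ have infidelity at most $\varepsilon$, then some GAM $h$ satisfies $\mathbb E(f-h)^2\le\kappa^2\varepsilon$.*

Both proofs are in Appendix F.

## 9 Discussion and outlook

With usefulness measured by what-if predictions, the conjecture of Günther et al. (2025) holds for individual models whenever neighborhoods overlap. Local and global simplicity are then polynomially related, and for sparse explanations with Gaussian neighborhoods the exponent is exactly $1+v/\sigma^2$.

**The scope of the results.** The theorems assume only that the model is bounded, and they put no computational restriction on the explainer. A better explanation algorithm therefore cannot avoid them. A provider can avoid them by making claims about narrower neighborhoods, which increases $\kappa$. This is a reason to report the neighborhood together with the explanation.

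**Future research.** For local trees of depth $k$, we locate the exponent only between $\kappa_0$ and $4\kappa_0$. We expect that $\kappa_0$ is correct. We also do not know whether Theorem 8.1 extends to trees.

**Limitations.** The conjecture is informal, and our formalization does not cover every use of an explanation, such as contesting a decision. The global error is measured under the law of $Y$. This is $P$ for binned and SHAP-type neighborhoods, and a smoothed version of $P$ for Gaussian ones. The bounds are asymptotic in character and can exceed $d$ on small data sets.

# Appendix: full proofs

## A From information to approximation

We use two facts repeatedly.

*Conditioning.* The event that a global tree reads the set $A$ is determined by $Y_A$. Conditioning on its transcript is therefore the same as conditioning on $Y_A$. This changes the law of $X$. Given $X$, it does not affect the pairs $(W_i,Y_i)$ with $i\notin A$, so (O1) and (O2) persist for them.

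*The Hoeffding decomposition* (O'Donnell, 2014, Section 8.3). Under a product distribution, $f=\sum_Sf_S$ with orthogonal terms, and $\mathbb E[f\mid Y_J]=\sum_{S\subseteq J}f_S$. In particular,
$$\mathbb E\big(\mathbb E[f\mid Y_{\le i}]-\mathbb E[f\mid Y_{<i}]\big)^2=\sum_{S:\max S=i}\|f_S\|_2^2.\tag{1}$$

**Lemma A.1 (Local variance controls global variance).** *Under $(\kappa,\lambda)$-overlap, every global tree satisfies $\mathbb E\operatorname{Var}(f\mid G)\le\kappa\,\mathbb E\operatorname{Var}(f\mid X,G)$.*

*Proof.* Condition on the transcript, with read set $A$, and put $\varphi(X)=\mathbb E[f\mid X]-\mathbb Ef$. Apply (O3) with $q=2$ to $a=1+t\varphi$. The squares of the two sides are $1+t^2\|\mathbb E[\varphi\mid W_{\bar A}]\|_2^2$ and $1+st^2\|\varphi\|_2^2+o(t^2)$. Letting $t\to0$ gives $\|\mathbb E[\varphi\mid W_{\bar A}]\|_2\le\sqrt s\,\|\varphi\|_2$. Since $X$ and $Y$ are independent given $W_{\bar A}$,
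$$\|\varphi\|_2^2=\mathbb E\big[\mathbb E[\varphi\mid W_{\bar A}]\,(f-\mathbb Ef)\big]\le\|\varphi\|_2\sqrt{s\operatorname{Var}f}.$$
Hence $\mathbb E\operatorname{Var}(f\mid X)=\operatorname{Var}f-\|\varphi\|_2^2\ge(1-s)\operatorname{Var}f$. Now average over transcripts. ∎

**Lemma A.2 (Part 1 implies Part 2).** *Under $(\kappa,\lambda)$-overlap, suppose that $\operatorname{Info}_f(\mathcal E\mid G)\le\eta$ and that the infidelity is at most $\varepsilon$. Then $h=\mathbb E[g_X(Y)\mid G]$ satisfies $\mathbb E(f-h)^2\le\kappa(\varepsilon+\eta)$.*

*Proof.* Let $e=f(Y)-g_X(Y)$. Since $g_X(Y)$ is a function of $(X,T)$,
$$\mathbb E\operatorname{Var}(f\mid X,G)\le\mathbb E\operatorname{Var}(e\mid X,G,T)+\eta\le\mathbb E\operatorname{Var}(e\mid G)+\eta.$$
By Lemma A.1 and $\kappa\ge1$,
$$\mathbb E(f-h)^2=\mathbb E\operatorname{Var}(f\mid G)+\|\mathbb E[e\mid G]\|_2^2\le\kappa\big(\mathbb E\operatorname{Var}(e\mid G)+\eta+\|\mathbb E[e\mid G]\|_2^2\big)=\kappa(\mathbb Ee^2+\eta).\qquad∎$$

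## B Proof of Proposition 4.2

**Part 1.** Let $W=X+\sigma\sqrt{1-\lambda}\,\xi$ and $Y=W+\sigma\sqrt\lambda\,\xi'$, with independent standard Gaussian vectors $\xi,\xi'$. Then (O1) holds. Given $X$, the pair $(W_i,Y_i)$ is Gaussian with squared correlation $1-\lambda$. The Hermite expansion gives $\operatorname{Var}\mathbb E[u(Y_i)\mid W_i]\le(1-\lambda)\operatorname{Var}u(Y_i)$, which is (O2).

For (O3), note that conditioning on $Y_A$ multiplies the density of $X$ by a log-concave function. The posterior, which we again call $P$, is thus $v$-strongly log-concave. By the Bakry–Émery criterion (Bakry et al., 2014), it satisfies the log-Sobolev inequality $\operatorname{Ent}(\varphi^2)\le2v\,\mathbb E\|\nabla\varphi\|^2$. Let $Z_t=X+\sqrt t\,\zeta$ with fresh standard Gaussian noise $\zeta$. By tensorization, $Z_t$ satisfies the same inequality with $v+t$ in place of $v$.

By approximation we may assume that $a$ is bounded away from zero. Let $m_t$ be the density of $Z_t$ and $u_t(z)=\mathbb E[a(X)\mid Z_t=z]$. Both $m_t$ and $m_tu_t$ solve the heat equation $\partial_t=\frac12\Delta$. For fixed $q$, it follows that
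$$\partial_t(m_tu_t^q)=\tfrac12\Delta(m_tu_t^q)-\tfrac{q(q-1)}2\,m_tu_t^{q-2}\|\nabla u_t\|^2.$$
For $t>0$ the first term integrates to zero. Fix $p>1$, let $q=q(t)=1+(p-1)(v+t)/v$, and write $D_t=\mathbb E[u_t^{q-2}\|\nabla u_t\|^2]$. The log-Sobolev inequality for $\varphi=u_t^{q/2}$ gives
$$\mathbb E[u_t^q]\;\frac{d}{dt}\ln\|u_t(Z_t)\|_{q(t)}=\frac{q'}{q^2}\operatorname{Ent}(u_t^q)-\frac{q-1}2D_t\le\frac{q'(v+t)-(q-1)}2D_t=0.$$
With Jensen's inequality, $\|u_t\|_{q(t)}\le\|u_{t_0}\|_{q(t_0)}\le\|a\|_{q(t_0)}$ for $0<t_0<t$. The right side tends to $\|a\|_p$ as $t_0\to0$.

At $t=(1-\lambda)\sigma^2$ we have $p=1+s(q-1)$, and $(X,W_{\bar A})$ has the law of $(X,(Z_t)_{\bar A})$. Conditioning on fewer coordinates only decreases the norm, so (O3) follows.

**Part 2.** Draw $W$ from the binned neighborhood of $X$ with parameter $\rho_0=\rho/(1-\lambda)$. Draw $Y$ from that of $W$ with parameter $1-\lambda$. The two steps compose to $N_X$, and (O1) holds.

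For (O2), shift $u$ to have mean zero under $P_i$. Let $\mathbb E_b$ be the mean under $P_i$ conditioned on the bin of $W_i$. Then
$$\operatorname{Var}(u(Y_i)\mid W_i)=(1-\lambda)\mathbb E_bu^2+\lambda\mathbb E_{P_i}u^2-(1-\lambda)^2(\mathbb E_bu)^2\ge\lambda\big((1-\lambda)\mathbb E_bu^2+\mathbb E_{P_i}u^2\big).$$
The right side is at least $\lambda\mathbb E[u(Y_i)^2\mid W_i]$. Averaging over $W_i$ given $X$ yields (O2).

For (O3) we use a known inequality (Gross, 1975; Diaconis and Saloff-Coste, 1996). On a product of finite probability spaces with smallest atoms $c_i$, consider the operator that keeps each coordinate with probability $\rho_0$ and resamples it otherwise. It is a contraction from $L^p$ to $L^q$ whenever $p-1\ge\rho_0^{4\alpha}(q-1)>0$.

Given $Y_A$, the pair $(X_{\bar A},W_{\bar A})$ keeps its law and is independent of $X_A$. The binned kernel is reversible. So $\mathbb E[a(X)\mid W_{\bar A}]$ is the operator above, applied to the conditional mean of $a(X)$ given the bins of $X_{\bar A}$. This mean has $L^p$ norm at most $\|a\|_p$, which proves (O3). ∎

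## C Proof of Theorem 5.1

Let $\pi_i=\Pr(i\in J(X))$, $\hat\pi_i(W)=\Pr(i\in J(X)\mid W)$ and $\tau=k/K$. Since $\sum_i\pi_i\le k$, we have $|H|\le K$. From now on we only use that $\pi_i\le\tau$ outside $H$, so the proof covers supersets. Renumber the features so that $H$ comes first, and define
$$D_i=\mathbb E[f\mid W,Y_{\le i}]-\mathbb E[f\mid W,Y_{<i}],\qquad w_i(W)=\mathbb E[D_i^2\mid W].\tag{2}$$
Then $\sum_iw_i(W)=\operatorname{Var}(f\mid W)\le1$. By (O1), conditioning also on $X$ does not change (2).

**Step 1: bounding the information by the weights.** Condition on $X=x$. Let $\varphi=\mathbb E[f\mid Y_{\le i}]$ and $a_i(x)=\mathbb E\operatorname{Var}(\varphi\mid Y_{<i})$.

The vector $Y_{>i}$ is independent of $(W_i,Y_{\le i})$. Moreover, $Y_i$ is independent of $(W,Y_{<i})$ given $W_i$. Applying these facts to the two terms of $D_i$ gives
$$\mathbb E[D_i\mid W_i,Y_{\le i}]=\varphi-\mathbb E[\varphi\mid W_i,Y_{<i}].$$
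By Jensen's inequality and (O2), applied for each value of $Y_{<i}$,
$$\mathbb E\,w_i(W)\ge\mathbb E\operatorname{Var}(\varphi\mid W_i,Y_{<i})\ge\lambda a_i(x).$$

In the Hoeffding decomposition under $N_x$, the information that $J(x)$ adds to $H$ is the sum of $\|f_S\|_2^2$ over all $S\subseteq H\cup J(x)$ with $S\not\subseteq H$. Every such $S$ has $\max S\in J(x)\setminus H$. By (1), the sum is at most $\sum_{i\in J(x)\setminus H}a_i(x)$. Averaging over $X$ gives
$$\lambda\operatorname{Info}_f(\mathcal E\mid H)\le\mathbb E\sum_{i\in J(X)\setminus H}w_i(W)=\mathbb E\sum_{i\notin H}\hat\pi_i(W)w_i(W)\le\mathbb E\max_{i\notin H}\hat\pi_i(W).$$

**Step 2: rarely named features stay unlikely.** For $r\ge1$, let $q=1+r$ and $p=1+sr$. By (O3) with $A=\emptyset$,
$$\Big(\mathbb E\max_{i\notin H}\hat\pi_i(W)\Big)^q\le\sum_{i\notin H}\mathbb E\,\hat\pi_i(W)^q\le\sum_{i\notin H}\pi_i^{q/p}\le k\,\tau^{q/p-1}.$$
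Put $b=\ln\frac1{\lambda\eta}$, $u=b+\ln k$ and $r=\sqrt{u/b}$. Since $q/p-1=1/(\kappa(s+1/r))$, the right side is at most $(\lambda\eta)^q$ provided that
$$\ln(1/\tau)\ge\kappa(s+1/r)(u+rb)=(\kappa-1)\ln k+(2\kappa-1)(b+\sqrt{ub}).$$
This holds because $\ln(1/\tau)=(\kappa-1)\ln k+4\kappa\sqrt{ub}$ and $b\le\sqrt{ub}$. Part 1 follows, and Lemma A.2 gives Part 2. ∎

## D Proofs about tree explanations

### D.1 Proof of Theorem 6.1

Put $\Lambda=16k/(\lambda\eta^{3/2})$ and $\tau=\Lambda^{-(4\kappa-2)}$, so that $K=\Lambda/\tau$.

**Lemma D.1 (O'Donnell et al., 2005).** *Let $Y$ have independent features, and let $Y^{*i}$ be $Y$ with feature $i$ resampled. Let $g$, with $|g|\le1$, be a function of the transcript of a tree that reads feature $i$ with probability $r_i$. Then every bounded $\psi$ satisfies*
$$\operatorname{Cov}(g,\psi)\le\sum_ir_i\,\mathbb E|\psi(Y)-\psi(Y^{*i})|.$$

*Proof.* Let $Z^t$ be $Y$ with the first $t$ features that the tree reads on $Y$ replaced by those of an independent copy. The last vector of this sequence has the law of $Y$ and is independent of the transcript. Hence $\operatorname{Cov}(g,\psi)\le\mathbb E\sum_t|\psi(Z^{t-1})-\psi(Z^t)|$, where the sum runs over the reads that occur. The first $t-1$ reads determine whether read $t$ occurs and which feature $i$ it concerns. Given these reads, $(Z^{t-1},Z^t)$ has the law of $(Y,Y^{*i})$. Summing over $t$ proves the claim. ∎

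**Lemma D.2 (Rarely read features carry little information).** *Assume $(\kappa,\lambda)$-overlap and condition on a value of $Y_A$ for which (O3) holds. Suppose that $T_X$ reads each feature outside $A$ with probability at most $\tau$. Then $\mathbb E\operatorname{Var}(f\mid X)-\mathbb E\operatorname{Var}(f\mid X,T)\le\eta/2$.*

*Proof.* The features in $A$ are now constants, and we drop them from $Y$ and $W$. Let $r_i(x)$ be the probability that $T_x$ reads feature $i$, given $X=x$. Then $\sum_ir_i(x)\le k$ and $\mathbb Er_i(X)\le\tau$.

Let $Y'$ be a second draw from the law of $Y$ given $W$, independent of $(X,Y)$ given $W$. Let $R$ be an independent random set that contains each feature independently with probability $\theta=\eta/(8k)$. For a set $S$, write $Y^S$ for $Y$ with the features in $S$ taken from $Y'$.

**Step 1: sensitivities that do not depend on $X$.** Define
$$\Gamma_i(Y,Y')=\mathbb E_R\big[f(Y^{R\cup\{i\}})-f(Y^{R\setminus\{i\}})\big].$$
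For fixed $(Y,Y')$, the functions $\chi_i(R)=(\mathbf 1[i\in R]-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal, and $\mathbb E_R[f(Y^R)\chi_i]=\sqrt{\theta(1-\theta)}\,\Gamma_i$. Bessel's inequality gives
$$\sum_i\Gamma_i^2\le\frac1{\theta(1-\theta)}\le\frac2\theta.\tag{3}$$

**Step 2: smoothing the model.** In Steps 2 and 3 we condition on $X=x$. Let $g=\mathbb E[f\mid T_x(Y)]$. The quantity in the lemma is the average over $x$ of $\operatorname{Var}g=\operatorname{Cov}(g,f)$.

Let $\psi(y)=\mathbb E[f(Y^R)\mid Y=y]$. The pair $(Y,Y^R)$ is exchangeable. Also, $g(Y^R)=g(Y)$ unless $R$ contains a feature that $T_x$ reads on $Y$, which has probability at most $\theta k$. Therefore
$$\operatorname{Cov}(g,f)-\operatorname{Cov}(g,\psi)=\mathbb E\big[(g(Y)-g(Y^R))f(Y)\big]\le2\theta k.$$
By Lemma D.1,
$$\operatorname{Var}g\le2\theta k+\sum_ir_i(x)\,\mathbb E|\psi(Y)-\psi(Y^{*i})|.\tag{4}$$

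**Step 3: comparing the two kinds of sensitivity.** We have $\psi=\big(\prod_jL_j\big)f$, where $L_j$ is the Markov kernel from $Y_j$ to $Y^R_j$. Each $L_j$ acts on feature $j$ alone and preserves its law. Let $\psi_i=\big(\prod_{j\ne i}L_j\big)f$. Since $\psi=L_i\psi_i$, Jensen's inequality gives
$$\mathbb E|\psi(Y)-\psi(Y^{*i})|\le\mathbb E|\psi_i(Y)-\psi_i(Y^{*i})|.$$
For bounded $u$ and an independent copy $Y_i^*$ of $Y_i$, applying (O2) to level sets gives
$$\mathbb E|u(Y_i)-u(Y_i')|=2\!\int\!\mathbb E\operatorname{Var}(\mathbf 1[u(Y_i)>t]\mid W_i)\,dt\ge2\lambda\!\int\!\operatorname{Var}(\mathbf 1[u(Y_i)>t])\,dt=\lambda\,\mathbb E|u(Y_i)-u(Y_i^*)|.$$
We apply this to $\psi_i$ with the other features fixed. The pairs $(Y_j,Y_j')$ are independent, so $\psi_i(Y^{\{i\}})-\psi_i(Y)=\mathbb E[\Gamma_i\mid Y,Y_i']$. Altogether,
$$\mathbb E|\psi(Y)-\psi(Y^{*i})|\le\lambda^{-1}\,\mathbb E\big[|\Gamma_i|\;\big|\;X=x\big].\tag{5}$$

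**Step 4: hypercontractivity.** Insert (5) into (4) and average over $X$. Given $W$, the pair $(Y,Y')$ is independent of $X$. With $\hat r_i=\mathbb E[r_i(X)\mid W]$, the quantity in the lemma is therefore at most
$$2\theta k+\frac1\lambda\sum_i\mathbb E\big[\hat r_i\,|\Gamma_i|\big]\le2\theta k+\frac1\lambda\Big(\frac2\theta\sum_i\mathbb E\hat r_i^2\Big)^{1/2},$$
by Cauchy–Schwarz and (3). By (O3) with $q=2$, and since $0\le r_i\le1$,
$$\mathbb E\hat r_i^2\le(\mathbb Er_i)^{2/(1+s)}\le\tau^{1/(2\kappa-1)}\,\mathbb Er_i=\Lambda^{-2}\,\mathbb Er_i.$$
So $\sum_i\mathbb E\hat r_i^2\le k\Lambda^{-2}$, and the bound becomes $\eta/4+4k/(\lambda\Lambda\sqrt\eta)=\eta/2$. ∎

**Proof of the theorem.** Define $G$ as follows. Given the transcript so far, call an unread feature *heavy* if $T_X$ reads it on $Y$ with conditional probability above $\tau/2$. If there is a heavy feature, read the one with the smallest index. Stop when there is none, or after $\lfloor K\rfloor$ reads.

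Each read of $G$ is also a read of $T_X$ with conditional probability above $\tau/2$. The two trees share at most $k$ reads. Hence $G$ makes at most $2k/\tau$ reads in expectation. By Markov's inequality, it reaches the limit with probability at most $2k/(\tau\lfloor K\rfloor)\le4k/\Lambda\le\eta/2$.

On those transcripts the added information is at most 1. On the others it is at most $\eta/2$, by Lemma D.2. This proves Part 1, and Lemma A.2 gives Part 2. ∎

### D.2 Proof of Theorem 6.2

Rescale so that $\sigma=1$. Then $v+1\le\kappa$. Let $n$ bound the number of splits of a surrogate, so $n=2^k$ in Part 1 and $n=k$ in Part 2. In both parts, $K\ge\max(k,\kappa,1/\eta)$. Cut each axis into half-open cells of length $\omega=1/(nK^2)$.

Conditioning on the values or on the cells of some features of $Y$ multiplies the density of $X$ by a log-concave function. All such posteriors are $v$-strongly log-concave, so their covariance is at most $vI$.

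**Step 1: rounding the surrogates.** Move every threshold of every $g_x$ to a nearest cell boundary. The features of $N_x$ have density at most 1, so the output changes with probability at most $n\omega\le\eta$. The new surrogates $\bar g_x$ have infidelity at most $\varepsilon+4\eta$. Their paths and outputs depend only on the cells of $y$. We use the explainer that they define.

**Step 2: posterior means are almost constant on cells.** Let $\Phi(x,y)\in[-1,1]$ depend on $y$ only through its cells, and let $|A|\le K$. On a fixed product of cells in $\mathbb R^A$, we have $\mathbb E[\Phi\mid Y_A=y_A]=\mathbb E[a(X)\mid Y_A=y_A]$ for a single function $a$ with $|a|\le1$. The gradient in $y_A$ is $\operatorname{Cov}(a(X),X_A\mid Y_A=y_A)$, which has norm at most $\sqrt v$. So the conditional mean varies by at most $\omega\sqrt{vK}\le1/K$ on this product of cells.

**Step 3: the global tree.** In Part 2, let $G$ read the set $H$ of Theorem 5.1. In Part 1, run the construction of Appendix D.1, but condition only on the cells of the features read. The bound on the probability of reaching the limit is unchanged. If no feature is heavy, then by Step 2 every unread feature has probability at most $\tau/2+1/K\le\tau$ given the exact values. So Lemma D.2 still applies.

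In both parts, $G$ chooses its features based on cells alone, and $\operatorname{Info}_f(\mathcal E\mid G)\le\eta$. By Lemma A.2, the function $h_0=\mathbb E[\bar g_X(Y)\mid G]$ has error at most $\kappa(\varepsilon+5\eta)$. Let $h_1$ be the conditional mean of $\bar g_X(Y)$ given only the cells read. By Step 2, $|h_1-h_0|\le1/K\le\eta$. Passing to $h_1$ therefore adds at most $4\eta$ to the error.

**Step 4: finding the cells by splits.** Given the cells so far, the next feature to be read has variance at most $v+1\le\kappa$. By Chebyshev's inequality, it lies within $\sqrt{\kappa K/\eta}$ of its conditional mean, except with probability $\eta/K$. This interval meets $O(nK^4)$ cells. A binary search with $O(\log(nK))$ splits finds the cell or detects that it is not among them. In the latter case we stop and output 0.

The resulting axis-parallel tree has depth $O(K\log(nK))$. It differs from $h_1$ with probability at most $\eta$, which adds at most $4\eta$ to the error. The total error is at most $\kappa(\varepsilon+13\eta)$. ∎

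## E Proof of Theorem 7.1

**The alarm model.** In Parts 1 and 2, the pairs $(X_i,Y_i)$ are independent and identically distributed. Choose $t$ with $\Pr(Y_1>t)=1/d$, and let $f(y)=\mathbf 1[\max_iy_i>t]$.

We may assume that a global tree of depth $d/2$ reads exactly $d/2$ features. With probability $z=(1-1/d)^{d/2}\in[1/2,e^{-1/2}]$, it sees no value above $t$. In that case $f=0$ with conditional probability $z$. The squared error is thus at least $z^2(1-z)\ge1/8$.

For the explanations, fix a level $t'$. Let $J(x)=\{i:x_i>t'\}$ if this set has at most $k$ elements, and $J(x)=\emptyset$ otherwise. Let $g_x(y)$ indicate whether $y_i>t$ for some $i\in J(x)$. This is a tree with at most $k$ splits. By a union bound and Markov's inequality, the infidelity is at most
$$\Pr(X_1\le t'\mid Y_1>t)+d\Pr(X_1>t')/k.$$
We choose $t'$ so that the first term is at most $\varepsilon/2$, and set $k=\lceil2d\Pr(X_1>t')/\varepsilon\rceil$.

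**Part 1.** Rescale $X_1$ and $Y_1$ to unit variance, and rescale $t'$ and $t$ accordingly. Then $X_1=\sqrt{s_0}\,Y_1+\sqrt{1-s_0}\,\zeta$, where $s_0=1-1/\kappa_0$ and $\zeta$ is a standard Gaussian independent of $Y_1$. Also, $t=(1+o(1))\sqrt{2\ln d}$. Take $t'=\sqrt{s_0}\,t-C$, where $C>0$ satisfies $\Pr(\zeta\le-C)\le\varepsilon/2$. Then the first term is at most $\varepsilon/2$, and $\Pr(X_1>t')=d^{-s_0+o(1)}$. Hence $k=d^{1/\kappa_0+o(1)}$.

**Part 2.** Write $Y_1=X_1+\sigma\xi$. We have $t\ge0$ and $1/d\ge\Pr(X_1>t,\ \xi\ge0)=e^{-t}/2$. Take $t'=t-C$. The events $Y_1>t$ and $X_1\le t'$ together force $\sigma\xi>C$. Therefore
$$\Pr(X_1\le t'\mid Y_1>t)\le d\,\mathbb E\big[e^{\sigma\xi-t}\mathbf 1[\sigma\xi>C]\big]\le2\,\mathbb E\big[e^{\sigma\xi}\mathbf 1[\sigma\xi>C]\big].$$
This is at most $\varepsilon/2$ for some $C=C(\varepsilon,\sigma)$. Moreover, $d\Pr(X_1>t')\le2e^C$, so $k$ is bounded independently of $d$.

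**Part 3.** Let $L=\sum_iY_i/\sqrt{d(v+\sigma^2)}$, which is standard Gaussian. Let $f$ be $aL$, clipped to $[-1,1]$. Since $\operatorname{Var}(L\mid X)=1/\kappa_0$, the constants $g_x=\mathbb E[f\mid X=x]$ have infidelity at most $\varepsilon=a^2/\kappa_0$. As $a\to0$ we have $\operatorname{Var}f=(1-o(1))a^2$, so we can fix $a$ with $\operatorname{Var}f>c\varepsilon$.

We may assume that the global tree reads exactly $K$ features. Their contribution to $L$ has variance $K/d$, and $\mathbb E[f\mid G]$ is an $a$-Lipschitz function of it. The error is therefore at least $\operatorname{Var}f-a^2K/d$, which exceeds $c\varepsilon$ for large $d$. ∎

## F Proofs about the extensions

### F.1 Proof of Theorem 8.1

Split the perturbation into two stages $X\to W\to Y$. Each resamples a feature with probability $\beta=1-\sqrt{1-\delta}\in[\delta/2,\delta]$. Let $\tau=(\beta\eta/(2k))^{2/\beta}$. Define $\pi_i$ and $\hat\pi_i$ as in Appendix C, and let $H=\{i:\pi_i>\tau\}$. Then $|H|\le k/\tau$, which is within the stated bound. Put $H$ first and define $w_i$ by (2).

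Given $(X,W)$, the surrogate depends only on $Y_{J(X)}$. By the Hoeffding decomposition and (1), its conditional error is at least $\sum_{i\notin J(X)}w_i(W)$. Hence
$$\mathbb E\sum_i(1-\hat\pi_i(W))\,w_i(W)\le\varepsilon.\tag{6}$$

For $i\notin H$, let $B_i$ be the event $\hat\pi_i(W)\ge1-\beta/2$. We bound its probability with Shearer's inequality for relative entropy (Madiman and Tetali, 2010). If $P$ is a product distribution and a random set $S$ contains each coordinate with probability $1-\beta$, then $\mathbb E_S\,\mathrm{KL}(\nu_S\|P_S)\le(1-\beta)\,\mathrm{KL}(\nu\|P)$ for every $\nu$.

Suppose that $\Pr(B_i)>0$, and let $\nu$ be the law of $W$ given $B_i$. By reversibility, $X$ arises from $W$ by resampling each feature with probability $\beta$. By convexity, the law of $X$ given $B_i$ thus has relative entropy at most $(1-\beta)\ln(1/\Pr(B_i))$ with respect to $P$. This law gives probability at least $1-\beta/2$ to the event $i\in J(X)$. By data processing, its relative entropy is at least $(1-\beta/2)\ln(1/\pi_i)-\ln2$. Comparing the two bounds and using $2\tau^{\beta/2}\le1$,
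$$\Pr(B_i)\le\pi_i\,(2\pi_i^{\beta/2})^{1/(1-\beta)}\le2\pi_i\tau^{\beta/2}.$$
So some $B_i$ with $i\notin H$ occurs with probability at most $\beta\eta$. Together with (6) and $\sum_iw_i\le1$, this gives
$$\mathbb E\operatorname{Var}(f\mid W,Y_H)=\mathbb E\sum_{i\notin H}w_i(W)\le2\varepsilon/\beta+\beta\eta.$$

Finally, fix $Y_H$. Taking the conditional mean given $W$ multiplies the Hoeffding component $f_S$ by $(1-\beta)^{|S|}$. This retains at most a share $(1-\beta)^2=1-\delta$ of the variance. Therefore $h=\mathbb E[f\mid Y_H]$ has error at most $(2\varepsilon/\beta+\beta\eta)/\delta\le4\varepsilon/\delta^2+\eta$. ∎

### F.2 Proof of Proposition 8.2

Let $\mu$ be the law of $Y$, which is a product distribution. Define $M_iu=\mathbb E[\,\mathbb E[u(Y_i)\mid X_i]\mid Y_i]$. This operator is self-adjoint, fixes constants and satisfies $0\preceq M_i\preceq I$. By Lemma A.1 for the empty tree, $I-M_i\succeq I/\kappa$ on functions of $Y_i$ with mean zero. Put
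$$\Pi_S=\bigotimes_{i\in S}(I-M_i)\otimes\bigotimes_{i\notin S}M_i\succeq0.$$
Let $f^x_S$ be the Hoeffding components of $f$ under $N_x$. Then $\mathbb E\|f^X_S\|^2_{L^2(N_X)}=\langle f,\Pi_Sf\rangle_\mu$. Indeed, the two bilinear forms agree on product functions, coordinate by coordinate.

The best additive approximation under $N_x$ has error $\sum_{|S|\ge2}\|f_S^x\|^2$. So $\Pi=\sum_{|S|\ge2}\Pi_S$ satisfies $\langle f,\Pi f\rangle_\mu\le\varepsilon$.

The operator $\Pi$ preserves each Hoeffding subspace of $\mu$. On the subspace of a set $U$ that contains two features $i\ne j$,
$$\Pi\succeq\sum_{S\supseteq\{i,j\}}\Pi_S=(I-M_i)(I-M_j)\succeq I/\kappa^2.$$
Hence $\sum_{|U|\ge2}\|f_U\|_\mu^2\le\kappa^2\varepsilon$, and $h=\sum_{|U|\le1}f_U$ is the required GAM. ∎
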